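\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{}
\renewcommand{\theassumption}{B\arabic{assumption}}

\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sch}{Sch}
\DeclareMathOperator{\diag}{diag}
\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\C{\mathbf{C}}\def\D{\mathbf{D}}
\def\E{\mathbf{E}}\def\F{\mathbf{F}}\def\G{\mathbf{G}}\def\H{\mathbf{H}}
\def\I{\mathbf{I}}\def\K{\mathbf{K}}\def\M{\mathbf{M}}\def\N{\mathbf{N}}
\def\P{\mathbf{P}}\def\Q{\mathbf{Q}}\def\R{\mathbf{R}}\def\S{\mathbf{S}}
\def\U{\mathbf{U}}\def\V{\mathbf{V}}\def\W{\mathbf{W}}\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}\def\Z{\mathbf{Z}}\def\Xs{\mathbf{X}_\star}
\def\u{\mathbf{u}}\def\v{\mathbf{v}}\def\w{\mathbf{w}}
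\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}
\def\zero{\mathbf{0}}\def\T{\mathsf{T}}\def\O{\mathcal{O}}
\def\cF{\mathcal{F}}\def\cG{\mathcal{G}}\def\cL{\mathcal{L}}\def\cT{\mathcal{T}}
\def\Pn{\mathbb{P}^n}\def\Sn{\mathbb{S}^n}\def\Rn{\mathbb{R}}
\def\xib{\boldsymbol{\xi}}\def\grd{\mathrm{grad}^R}

\begin{document}

\title{Deterministic Rank-one Descent for Nonlinear Matrix Equations: Gap-free and Global Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Darmwal and Rajawat showed that randomized rank-one descent over $n\times n$ symmetric positive definite (SPD) matrices finds an $\epsilon$-stationary point of the squared residual of a matrix equation in $\O(n/\epsilon^2)$ iterations of $\O(n^2\log n)$ flops. They assume geodesic smoothness and a uniform spectral gap of the gradient. We improve this theorem in two ways. For their entire function class, we remove the gap assumption, the randomness, and the logarithm. For monotone concave equations with a stabilizing solution, we also remove the smoothness assumption and reach the solution itself in $\O(\tau\log(1/\epsilon))$ rank-one iterations of $\O(n^2)$ flops, where $\tau$ is the trace of the closed-loop Gramian. This covers Lyapunov and Riccati equations in continuous and discrete time, including their stochastic versions, from every SPD starting point. It also covers $\X+\A^\T\X^{-1}\A=\Q$. The total cost is governed by the average eigenvalue of the Gramian rather than the largest, and can be smaller than that of the full fixed-point iteration by a factor of order $n$.
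\end{abstract}

\section{Introduction}
Optimal controllers, filters, and stability certificates are all obtained from SPD solutions of matrix equations. When the data are dense, a single matrix product or inverse costs $\O(n^3)$ floating point operations (flops). It is therefore natural to ask how much can be achieved by iterations that cost only $\O(n^2)$.

Let $\Pn$ be the set of $n\times n$ SPD matrices. We study equations $\cG(\X)=\zero$, with $\cG$ formed from sums, products, transposes, and inverses, together with the problem
\begin{align}
\min_{\X\in\Pn} f(\X),\qquad f(\X)=\norm{\cG(\X)}_F^2. \label{ls}
\end{align}
The benchmark instances in \cite{DR26} are the continuous- and discrete-time algebraic Riccati equations (CARE and DARE) and a nonlinear matrix equation (NME):
\begin{align}
\A^\T\X+\X\A-\X\G\X+\H&=\zero, \label{care}\\
\X-\A^\T\X(\I+\G\X)^{-1}\A-\Q&=\zero, \label{dare}\\
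\X+\A^\T\X^{-1}\A-\Q&=\zero. \label{nme}
\end{align}

The rank-one Riemannian subspace descent (R1RSD) algorithm of Darmwal and Rajawat \cite{DR26} moves along a dominant eigenvector of a transformed gradient, estimated by the power method. Their main result \cite[Thm.~1]{DR26} gives $\epsilon$-stationarity in expectation after $96nLf(\X_0)/\epsilon^2$ iterations. It assumes geodesic $L$-smoothness and a spectral gap that is uniform over $\Pn$. Under geodesic $\mu$-strong convexity as well, the count becomes $\O(n\kappa\log(1/\epsilon))$ with $\kappa=L/\mu$ \cite[Thm.~2]{DR26}.

These results leave open whether rank-one iterations provably solve \eqref{care}--\eqref{nme}. As explained in Sec.~\ref{analysis}, the gap condition fails near every nondegenerate solution, global smoothness fails for \eqref{care} and \eqref{nme}, and a stationary point of \eqref{ls} need not be a solution. Our contributions are as follows.
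\begin{itemize}
\item For the whole function class of \cite{DR26}, we give a deterministic algorithm that returns an $\epsilon$-stationary point in at most $2nLf(\X_0)/\epsilon^2$ iterations of $\O(n^2)$ flops (Thm.~\ref{thm1}). No gap is needed, and smoothness is used only along rank-one geodesics that start in a sublevel set. The linear rate is improved in the same way (Thm.~\ref{thm2}).
\item Our main result (Thm.~\ref{thm3}) concerns equations $\X=\Phi(\X)$ with $\Phi$ monotone and concave. With no assumption on the smoothness, convexity, or gradient spectrum of $f$, we compute the stabilizing solution in $\O(\tau\log(1/\epsilon))$ iterations of $\O(n^2)$ flops. Here $\tau=\tr\W$, and $\W$ is the Gramian of the linearization at the solution. In particular, the dependence on $\epsilon$ in \cite[Thm.~1]{DR26} drops from $\epsilon^{-2}$ to $\log(1/\epsilon)$.
\item We verify the hypotheses of Thm.~\ref{thm3} for \eqref{care}--\eqref{nme}, for Lyapunov equations, and for their multi-term versions. Only the usual sign conditions on the weights and the existence of a stabilizing SPD solution are needed.
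\end{itemize}
All bounds are for exact arithmetic and classical matrix multiplication.

\subsection{Related Work}
Besides \cite{DR26}, subspace and coordinate descent on $\Pn$ were studied in \cite{DR23,HJM24}. Table~\ref{tab} compares the guarantees.

The closest precedent for Thm.~\ref{thm3} is the greedy rank-one scheme of Kressner and Sirkovi\'c \cite{KS15}. It keeps the residual semidefinite and the iterates monotone for symmetric Lyapunov equations, and Breiten and Ringh \cite{BR19} extended this property to symmetric generalized Lyapunov equations. The low-rank RADI method for CARE also keeps a semidefinite residual \cite{RADI}. We use the same invariant for nonlinear multi-term equations with nonsymmetric coefficients, and derive an explicit iteration count from it.

For stochastic Riccati equations, the established methods update the full matrix. They include Newton's method \cite{DH01}, the fixed-point iteration, whose asymptotic rate is bounded in \cite{GL23}, and its combination with doubling \cite{HKLL24}. Comparison arguments based on monotonicity and concavity are standard in this literature, as is the Cayley transform from continuous to discrete time.

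Several other ingredients are borrowed. Charging each step to the amount of residual it moves is the argument used for the PageRank push method \cite{ACL06}. Measuring the gradient in a dual norm follows the analysis of greedy coordinate descent in \cite{Nutini15}. Our rank-one piece of the residual is Wedderburn's \cite{CFG95}. Low-rank updating of matrix formulas \cite{vdB21,DR26} and of symmetric indefinite factorizations \cite{Sor77} is known, and we include a short proof of the version we need. To our knowledge, the complexity bounds obtained here are new.

\begin{table*}[t]
\centering
\caption{Comparison of guarantees. Problem constants inside logarithms and $\O(n^3)$ set-up costs are omitted.}\label{tab}
\begin{tabular}{lllll}
\toprule
Result & Hypotheses & Output & Iterations & Flops per iteration\\
\midrule
R1RSD \cite[Thm.~1]{DR26} & smooth, spectral gap & stationary, in expectation & $\O(nLD_0/\epsilon^2)$ & $\O(n^2\log n)$\\
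Theorem~\ref{thm1} & smooth & stationary & $2nLD_0/\epsilon^2$ & $\O(n^2)$\\
\midrule
R1RSD \cite[Thm.~2]{DR26} & smooth, strongly convex, gap & minimizer, in expectation & $\O(n\kappa\log(1/\epsilon))$ & $\O(n^2\log n)$\\
Theorem~\ref{thm2} & smooth, gradient dominated & minimizer & $\O(\kappa_1\log(1/\epsilon))$, $\kappa_1\le n\kappa$ & $\O(n^2)$\\
\midrule
Fixed point, from above & monotone, concave, stable & solution & $\O(\norm{\W}_2\log(1/\epsilon))$ & $\O(n^3)$\\
Theorem~\ref{thm3} & monotone, concave, stable & solution & $\O(\tr(\W)\log(1/\epsilon))$ & $\O(n^2)$\\
\bottomrule
\end{tabular}
\end{table*}

\section{Notation and Background}
\subsection{Notation}
The space of symmetric $n\times n$ matrices is $\Sn$, and $\preceq$ is the semidefinite order. The spectral and Frobenius norms are $\norm{\cdot}_2$ and $\norm{\cdot}_F$, and $\rho(\cdot)$ is the spectral radius. A linear map on $\Sn$ is \emph{positive} if it preserves positive semidefiniteness. We write $\nabla f(\X)\in\Sn$ for the Euclidean gradient, $f_\star=\inf f$, and $D_0=f(\X_0)-f_\star$. For \eqref{ls}, $D_0\le f(\X_0)$. A scalar square root or exponential counts as one flop.

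\subsection{Background on rank-one geodesics}
As in \cite{DR26}, $\Pn$ carries the affine-invariant metric, with norm $\norm{\xib}_\X=\norm{\X^{-1/2}\xib\X^{-1/2}}_F$ and gradient $\grd f(\X)=\X\nabla f(\X)\X$. Define
\begin{align*}
\P(\X)=\X^{1/2}\nabla f(\X)\X^{1/2}.
\end{align*}
This matrix is orthogonally similar to the transformed gradient of \cite{DR26}, and
\begin{align}
\norm{\grd f(\X)}_\X=\norm{\P(\X)}_F\le\sqrt n\,\norm{\P(\X)}_2. \label{norms}
\end{align}
If $\v^\T\X^{-1}\v=1$, the unit-speed geodesic from $\X$ in the direction $\v\v^\T$ is
\begin{align}
s\mapsto \X+(e^s-1)\v\v^\T. \label{geo}
\end{align}
The slope of $f$ along it at $s=0$ is $\v^\T\nabla f(\X)\v$, a Rayleigh quotient of $\P(\X)$. Every symmetric rank-one update that stays in $\Pn$ is a step along such a geodesic.

\subsection{Function class}
An \emph{expression} is a matrix function of $\X$ computed by $\O(1)$ scalings, transpositions, sums, products, and inversions, starting from $\X$ and constant matrices of dimensions $\O(n)$. Each inverted matrix must be nonsingular for all $\X\in\Pn$. The class $\cF$ consists of sums of $\O(1)$ traces and squared Frobenius norms of expressions and log-determinants of SPD-valued expressions. It contains the class of \cite[Sec.~III-C]{DR26}.

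For $f\in\cF$, the gradient $\nabla f$ is again an expression. Indeed, the three outer functions have gradients $\I$, $2\M$, and $\M^{-\T}$ at $\M$, and applying the chain rule backwards and symmetrizing uses only the permitted operations.

\section{Threshold Subspace Descent Algorithms}
A dominant eigenvector is more than a descent method needs. It suffices to find some direction whose Rayleigh quotient exceeds a threshold, or to learn that there is none. This is a semidefiniteness test, and it does not depend on how the eigenvalues are separated.

\subsection{Direction selection for general objectives}
By congruence, $\norm{\P(\X)}_2\le\eta$ holds exactly when
\begin{align}
\eta\X^{-1}-\nabla f(\X)\succeq\zero\quad\text{and}\quad \eta\X^{-1}+\nabla f(\X)\succeq\zero. \label{test}
\end{align}
Alg.~\ref{alg1} takes the geodesic step of \cite{DR26} along any vector that violates \eqref{test}.

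\begin{algorithm}
\caption{Threshold rank-one descent}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $\X=\X_0\in\Pn$, threshold $\eta>0$, constant $L_1>0$
\WHILE{some $\v$ has $|\v^\T\nabla f(\X)\v|>\eta\,\v^\T\X^{-1}\v$}
\STATE Scale $\v$ so that $\v^\T\X^{-1}\v=1$
\STATE $\lambda\gets\v^\T\nabla f(\X)\v$
\STATE $\X\gets\X+(e^{-\lambda/L_1}-1)\v\v^\T$
\ENDWHILE
\RETURN $\X$
\end{algorithmic}
\end{algorithm}

\subsection{Direction selection for monotone equations}
Suppose that the equation is written as
\begin{align*}
\R(\X):=\X-\Phi(\X)=\zero,
\end{align*}
where $\Phi$ preserves the semidefinite order. Squaring the residual discards this structure, so we take directions from $\R$ itself. If $\R(\X)\succeq\zero$ and we subtract from $\X$ a piece $\v\v^\T\preceq\R(\X)$, the residual stays semidefinite.

Alg.~\ref{alg2} subtracts such pieces while halving a threshold. It begins with an ascent stage, which applies the same idea to a shifted equation in order to reach a point above the solution. Thus no stabilizing initial guess is required. An \emph{iteration} of either algorithm is one rank-one update of $\X$.

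\begin{algorithm}
\caption{Order-preserving rank-one descent}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $\X=\X_0\in\Pn$ and $\sigma\ge\delta>0$ with $\R(\X_0)\preceq2\sigma\I$
\STATE Write $\S(\X)=2\sigma\I-\R(\X)$
\WHILE[ascent stage]{some $\u$ has $\u^\T\S(\X)\u>\sigma\u^\T\u$}
\STATE $\v\gets\S(\X)\u/\sqrt{\u^\T\S(\X)\u}$,\quad $\X\gets\X+\v\v^\T$
\ENDWHILE
\FOR[descent stages]{$j=0$ to $J:=\lceil\log_2(\sigma/\delta)\rceil$}
\WHILE{some $\u$ has $\u^\T\R(\X)\u>2^{-j}\sigma\u^\T\u$}
\STATE $\v\gets\R(\X)\u/\sqrt{\u^\T\R(\X)\u}$,\quad $\X\gets\X-\v\v^\T$
\ENDWHILE
\ENDFOR
\RETURN $\X$
\end{algorithmic}
\end{algorithm}

\subsection{Efficient Updates}\label{updates}
The following lemma, proved in Appendix~\ref{appA}, takes the place of the power method.

\begin{lemma}\label{track}
Let $\M:\Pn\to\Sn$ be an expression. After a set-up of $\O(n^3)$ flops, the following can be done deterministically in $\O(n^2)$ flops and memory, initially and after each symmetric rank-one update of $\X$ within $\Pn$: obtain $\M(\X)$, and either certify $\M(\X)\succeq\zero$ or return $\u$ with $\u^\T\M(\X)\u<0$.
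\end{lemma}

For Alg.~\ref{alg1}, apply the lemma to the two matrices in \eqref{test}. For Alg.~\ref{alg2}, apply it to $\sigma\I-\S(\X)$ or $2^{-j}\sigma\I-\R(\X)$. The remaining work consists of matrix--vector products and rank-one updates. Hence, when $f\in\cF$ or $\Phi$ is an expression, respectively, each iteration costs $\O(n^2)$ flops and each new threshold costs one $\O(n^3)$ set-up.

\section{Performance Analysis}\label{analysis}
We first explain why the hypotheses of \cite{DR26} have to be replaced.

The gap assumption asks that the ratio of the second largest to the largest eigenvalue modulus of $\P(\X)$ stay below a constant less than one. Let $n\ge2$, and let $\Xs$ be a critical point with nonsingular Hessian. Then $\P(\Xs)=\zero$ and the derivative of $\P$ at $\Xs$ is invertible. By the inverse function theorem, every neighborhood of $\Xs$ contains a point with $\P(\X)=c\I$ and $c\ne0$. There the ratio equals one.

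Global geodesic smoothness implies $f(e^s\I)=\O(s^2)$ as $s\to\infty$. For \eqref{nme}, and for \eqref{care} with $\G\ne\zero$, the growth is exponential. Finally, consider the scalar CARE $4x-x^2+1=0$. Its squared residual increases on $(0,2)$, and the Riemannian gradient tends to zero as $x\to0$. Short descent steps from $x_0=1$ therefore give $\epsilon$-stationary points while moving away from the solution $2+\sqrt5$.

For Alg.~\ref{alg1} we use the following conditions.

\begin{assumption}\label{smooth}
The function $f$ is differentiable and bounded below. Whenever $f(\X)\le f(\X_0)$, $\v^\T\X^{-1}\v=1$, $\lambda=\v^\T\nabla f(\X)\v$, and $|s|\le|\lambda|/L_1$,
\begin{align*}
f\big(\X+(e^s-1)\v\v^\T\big)\le f(\X)+\lambda s+\tfrac{L_1}{2}s^2.
\end{align*}
\end{assumption}

\begin{assumption}\label{pl}
There is $\mu_1>0$ such that $\norm{\P(\X)}_2^2\ge2\mu_1(f(\X)-f_\star)$ whenever $f(\X)\le f(\X_0)$.
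\end{assumption}

For \eqref{ls}, geodesic $L$-smoothness implies \ref{smooth} with $L_1=L$, by \eqref{geo}. Assumption~\ref{smooth} also holds whenever the sublevel set is compact: choose $L_1$ to bound both $\norm{\P}_2$ on that set and the Riemannian Hessian within distance one of it. Geodesic $\mu$-strong convexity gives $\norm{\grd f(\X)}_\X^2\ge2\mu(f(\X)-f_\star)$, by minimizing its quadratic lower bound. By \eqref{norms}, it implies \ref{pl} with $\mu_1=\mu/n$.

Alg.~\ref{alg2} needs neither condition. Its hypotheses concern the equation and are verified in Sec.~\ref{apps}.

\begin{assumption}\label{mono}
The map $\Phi:\Pn\to\Sn$ is an expression with a fixed point $\Xs\in\Pn$, and $\X\preceq\Y$ implies $\Phi(\X)\preceq\Phi(\Y)$.
\end{assumption}

\begin{assumption}\label{conc}
The map $\Phi$ is concave in the semidefinite order, and $\Xs$ is stabilizing: the derivative $\cT=D\Phi(\Xs)$ satisfies $\rho(\cT)<1$.
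\end{assumption}

Monotonicity makes $\cT$ positive. Under \ref{conc}, define the Gramian and its trace by
\begin{align}
\W=\sum_{t\ge0}\cT^t(\I)\succeq\I,\qquad \tau=\tr\W\ge n. \label{gram}
\end{align}
Call $\X_0$ \emph{admissible} if $\X_0\succeq\Z$ for some $\Z\in\Pn$ with $\Z\preceq\Phi(\Z)$. The algorithm does not need to know $\Z$. We begin with two preliminary lemmas.

\begin{lemma}\label{piece}
Let $\M\succeq\zero$ and $\u^\T\M\u>\eta\u^\T\u$ with $\eta>0$. Then $\v=\M\u/\sqrt{\u^\T\M\u}$ satisfies $\v\v^\T\preceq\M$ and $\tr(\v\v^\T)>\eta$.
\end{lemma}
\begin{proof}
The Cauchy--Schwarz inequality for the form $\M$ gives $(\x^\T\M\u)^2\le(\x^\T\M\x)(\u^\T\M\u)$ for all $\x$, which is the first claim. The Euclidean Cauchy--Schwarz inequality gives
\begin{align*}
\v^\T\v=\frac{\norm{\M\u}_2^2}{\u^\T\M\u}\ge\frac{\u^\T\M\u}{\u^\T\u}>\eta,
\end{align*}
which is the second.
\end{proof}

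\begin{lemma}\label{compare}
Under \ref{mono} and \ref{conc}, the following hold for $\X\in\Pn$.

(a) If $\R(\X)\preceq c\I$, then $\X\preceq\Xs+c\W$.

(b) If $\X$ is admissible and $\R(\X)\succ\zero$, then $\X\succeq\Xs$.
\end{lemma}
\begin{proof}
(a) Put $\Y=\X-\Xs$. Concavity gives $\Phi(\X)\preceq\Xs+\cT(\Y)$, so
\begin{align*}
\Y-\cT(\Y)\preceq\R(\X)\preceq c\I.
\end{align*}
Apply the positive map $(\mathrm{Id}-\cT)^{-1}=\sum_{t\ge0}\cT^t$ to both sides.

(b) Take $\Z\in\Pn$ with $\Z\preceq\X$ and $\Z\preceq\Phi(\Z)$, and put $\Z_s=(1-s)\Z+s\Xs$. By concavity, $\Z_s\preceq\Phi(\Z_s)$ for $s\in[0,1]$. The set of $s\in[0,1]$ with $\Z_s\preceq\X$ is closed and contains $0$. At its largest element $s$,
\begin{align*}
\Z_s\preceq\Phi(\Z_s)\preceq\Phi(\X)\prec\X.
\end{align*}
If $s<1$, the strict inequality would allow $s$ to be increased. Hence $s=1$.
\end{proof}

\subsection{Minimizing smooth functions without a spectral gap}
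\begin{theorem}\label{thm1}
Under \ref{smooth}, Alg.~\ref{alg1} stops after at most $2L_1D_0/\eta^2$ iterations at a point with $\norm{\P(\X)}_2\le\eta$. In particular, with $\eta=\epsilon/\sqrt n$, it returns a point with $\norm{\grd f(\X)}_\X\le\epsilon$ after at most $2nL_1D_0/\epsilon^2$ iterations. For $f\in\cF$, each iteration takes $\O(n^2)$ flops, after one set-up of $\O(n^3)$ flops.
\end{theorem}
\begin{proof}
Suppose that $f(\X_t)\le f(\X_0)$ and that an iteration is performed. Then $|\lambda|>\eta$, and $\X_{t+1}\in\Pn$ by \eqref{geo}. Assumption~\ref{smooth} with $s=-\lambda/L_1$ yields
\begin{align}
f(\X_t)-f(\X_{t+1})\ge\frac{\lambda^2}{2L_1}>\frac{\eta^2}{2L_1}. \label{dec}
\end{align}
By induction, the iterates stay in the sublevel set and \eqref{dec} holds throughout. The total decrease is at most $D_0$, which bounds the number of iterations. At termination \eqref{test} holds. The remaining claims follow from \eqref{norms} and Sec.~\ref{updates}.
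\end{proof}

Thm.~\ref{thm1} gives the iteration bound of \cite[Thm.~1]{DR26} under weaker hypotheses, with the constant $96$ replaced by $2$. The guarantee holds with certainty at the returned point. The cost per iteration loses both the factor $\log n$ and its dependence on the gap.

\subsection{Minimizing gradient dominated functions}
\begin{theorem}\label{thm2}
Assume \ref{smooth} and \ref{pl}. Let $\kappa_1=L_1/\mu_1$ and $0<\epsilon<D_0$. Run Alg.~\ref{alg1} with thresholds $\eta_j=2^{-j}\norm{\P(\X_0)}_F$ for $j=1,2,\ldots$, starting each run where the previous one ended. Then $f(\X)-f_\star\le\epsilon$ is reached within $\lceil4\kappa_1\ln(D_0/\epsilon)\rceil$ iterations and $\lceil\log_4(n\kappa_1D_0/\epsilon)\rceil$ set-ups.
\end{theorem}
\begin{proof}
Run $j$ starts at a point with $\norm{\P}_2\le2\eta_j$. By \ref{pl} and \eqref{dec}, $f-f_\star\le2\eta_j^2/\mu_1$ throughout that run. Each iteration therefore lowers $f$ by at least
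\begin{align*}
\frac{\eta_j^2}{2L_1}\ge\frac{f(\X_t)-f_\star}{4\kappa_1},
\end{align*}
which gives the iteration bound. Applying \ref{smooth} along a dominant eigenvector shows that $\norm{\P(\X_0)}_2^2\le2L_1D_0$. After run $j$ we thus have $f-f_\star\le\eta_j^2/(2\mu_1)\le4^{-j}n\kappa_1D_0$, which bounds the number of runs.
\end{proof}

Under the hypotheses of \cite[Thm.~2]{DR26}, one may take $\kappa_1=n\kappa$.

\subsection{Solving monotone concave equations}
We now state the main result.

\begin{theorem}\label{thm3}
Assume \ref{mono} and \ref{conc}, and let $\X_0$ be admissible. All iterates of Alg.~\ref{alg2} lie in $\Pn$, and its output satisfies
\begin{align}
\zero\preceq\R(\X)\preceq\delta\I,\qquad \Xs\preceq\X\preceq\Xs+\delta\W. \label{out}
\end{align}
The number of iterations is at most
\begin{align}
T=\frac{\max\{\tr(\Xs-\X_0),0\}}{\sigma}+2\tau\Big(\Big\lceil\log_2\frac{\sigma}{\delta}\Big\rceil+2\Big). \label{count}
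\end{align}
The total cost, including all set-ups, is $\O(n^2T)$ flops with $\O(n^2)$ memory.
\end{theorem}
\begin{proof}
\emph{Ascent stage.} Initially $\S(\X_0)\succeq\zero$. Suppose that $\S(\X)\succeq\zero$ and that the next iterate is $\X'=\X+\v\v^\T$. Then $\X'\in\Pn$. Monotonicity and Lemma~\ref{piece} give
\begin{align*}
\S(\X')=\big(\S(\X)-\v\v^\T\big)+\big(\Phi(\X')-\Phi(\X)\big)\succeq\zero.
\end{align*}
So every iterate of this stage has $\R(\X)\preceq2\sigma\I$. By Lemma~\ref{compare}(a), it also has $\tr\X\le\tr\Xs+2\sigma\tau$. Each iteration raises the trace by more than $\sigma$, so the stage ends after at most $\tr(\Xs-\X_0)/\sigma+2\tau$ iterations.

At its end, $\zero\preceq\S(\X)\preceq\sigma\I$, that is,
\begin{align}
\sigma\I\preceq\R(\X)\preceq2\sigma\I. \label{handover}
\end{align}
This point is admissible because $\X\succeq\X_0$. Lemma~\ref{compare}(b) now gives $\X\succeq\Xs$.

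\emph{Invariant of the descent stages.} We claim that from this point on
\begin{align}
\X\succeq\Xs\quad\text{and}\quad\R(\X)\succeq\zero. \label{inv}
\end{align}
Suppose that \eqref{inv} holds and that the next iterate is $\X'=\X-\v\v^\T$. By Lemma~\ref{piece} and monotonicity,
\begin{align*}
\X'\succeq\X-\R(\X)=\Phi(\X)\succeq\Phi(\Xs)=\Xs.
\end{align*}
In particular, $\X'\in\Pn$. Since $\X'\preceq\X$, we also have $\Phi(\X')\preceq\Phi(\X)\preceq\X'$. This proves the claim.

\emph{Length of a descent stage.} Let $\eta=2^{-j}\sigma$. Stage $j$ begins with $\R(\X)\preceq2\eta\I$. This follows from \eqref{handover} if $j=0$, and from the stopping rule of stage $j-1$ otherwise. By Lemma~\ref{compare}(a), the stage begins with
\begin{align*}
\tr(\X-\Xs)\le2\eta\tau.
\end{align*}
This trace stays nonnegative by \eqref{inv}, and each iteration lowers it by more than $\eta$. The stage therefore has at most $2\tau$ iterations, even if the norm of the residual grows during the stage.

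Summing over the $J+1$ descent stages and the ascent stage gives \eqref{count}. The last stopping rule, \eqref{inv}, and Lemma~\ref{compare}(a) give \eqref{out}. Finally, the $J+2$ set-ups cost $\O(n^3(J+2))$ flops, which is $\O(n^2T)$ because $\tau\ge n$.
\end{proof}

The algorithm uses neither $\tau$ nor a step size. If $\sigma\ge\norm{\Xs}_2$, the first term of \eqref{count} is at most $n\le\tau$, and overestimating $\sigma$ affects only the logarithm. The next corollary expresses the result in the terms of \cite[Thm.~1]{DR26}.

\begin{corollary}\label{stat}
In the setting of Thm.~\ref{thm3}, let $\sigma\ge\norm{\Xs}_2$. Let $f$ be given by \eqref{ls} for any expression $\cG$ with $\cG(\Xs)=\zero$. There is a constant $\Lambda>0$, depending only on $\cG$ and $\Xs$, such that for $0<\epsilon\le\Lambda$, Alg.~\ref{alg2} attains both $\norm{\grd f(\X)}_\X\le\epsilon$ and $f(\X)\le\epsilon^2$ in $\O(\tau\log(2+\sigma\tau\Lambda/\epsilon))$ iterations.
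\end{corollary}
\begin{proof}
The maps $\cG$ and $\P$ are smooth and vanish at $\Xs$. On the compact convex set $\Xs\preceq\X\preceq\Xs+\I$, their Frobenius norms are therefore at most $\Lambda\norm{\X-\Xs}_2$ for some $\Lambda>0$. Take $\delta=\min\{\sigma,\epsilon/(\Lambda\tau)\}$. Then \eqref{out} gives $\zero\preceq\X-\Xs\preceq(\epsilon/\Lambda)\I$.
\end{proof}

A bound remains available in critical cases, where $\rho(\cT)=1$.

\begin{corollary}\label{crit}
Assume only \ref{mono}, and let $\X_0\succeq\Xs$ and $\R(\X_0)\succeq\zero$. A single descent stage with threshold $\delta$ reaches $\zero\preceq\R(\X)\preceq\delta\I$ within $\tr(\X_0-\Xs)/\delta$ iterations.
\end{corollary}
\begin{proof}
The proof that \eqref{inv} is preserved used only \ref{mono}. Each iteration lowers $\tr(\X-\Xs)\ge0$ by more than $\delta$.
\end{proof}

The order $\tau\log(\sigma/\delta)$ in \eqref{count} cannot be improved by choosing the pieces $\v\v^\T\preceq\R(\X)$ differently. Take $\Phi(\X)=\theta\I+(1-\theta)\X$ with $0<\theta\le1/2$, so that $\R(\X)=\theta(\X-\I)$ and $\tau=n/\theta$. Start from $\R(\X_0)=2\sigma\I$. Any such piece has $\v^\T(\X-\I)^{-1}\v\le\theta$, so subtracting it multiplies $\det(\X-\I)$ by at least $1-\theta$. Reaching $\R(\X)\preceq\delta\I$ in $t$ steps requires $(1-\theta)^t\le(\delta/(2\sigma))^n$, and hence $t\ge\frac{\tau}{2}\ln(2\sigma/\delta)$.

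\section{Application to the Benchmark Equations}\label{apps}
\subsection{Riccati and Lyapunov equations}
Let $\F_j=[\A_j\ \ \B_j]\in\Rn^{n\times(n+m)}$ for $0\le j\le k$, with $k=\O(1)$ and $m=\O(n)$, and let $\E=[\I\ \ \zero]$. Let $\C\succeq\zero$ be a weight matrix of order $n+m$ whose trailing $m\times m$ block satisfies $\C_{22}\succ\zero$. Write $\Sch(\M)=\M_{11}-\M_{12}\M_{22}^{-1}\M_{21}$. The stochastic DARE and CARE are
\begin{gather}
\Sch\Big(\C+\sum_{j=0}^k\F_j^\T\X\F_j\Big)=\X, \label{sdare}\\
\Sch\Big(\C+\E^\T\X\F_0+\F_0^\T\X\E+\sum_{j=1}^k\F_j^\T\X\F_j\Big)=\zero. \label{scare}
\end{gather}
For $k=0$ and $\G=\B_0\B_0^\T$, the choices $\C=\diag(\Q,\I)$ and $\C=\diag(\H,\I)$ give \eqref{dare} and \eqref{care}. The case $m=0$ gives the standard and generalized Lyapunov equations.

At a solution $\Xs$, let $\M$ be the argument of $\Sch$. The feedback gain is $\K=-\M_{22}^{-1}\M_{21}$, and the closed-loop matrices are $\bar\A_j=\A_j+\B_j\K$. Put
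\begin{align*}
\cL_d(\Y)&=\textstyle\sum_{j=0}^k\bar\A_j^\T\Y\bar\A_j,\\
\cL_c(\Y)&=\textstyle\bar\A_0^\T\Y+\Y\bar\A_0+\sum_{j=1}^k\bar\A_j^\T\Y\bar\A_j.
\end{align*}
A solution of \eqref{sdare} is \emph{stabilizing} if $\rho(\cL_d)<1$. A solution of \eqref{scare} is stabilizing if the spectrum of $\cL_c$ lies in the open left half-plane.

\begin{proposition}\label{ric}
Suppose that \eqref{sdare} or \eqref{scare} has a stabilizing solution $\Xs\in\Pn$. From the data one can form, in $\O(n^3)$ flops, a map $\Phi$ that satisfies \ref{mono} and \ref{conc} at $\Xs$ and for which every $\X_0\in\Pn$ is admissible.

(a) For \eqref{sdare}, $\Phi$ is the left-hand side and $\cT=\cL_d$.

(b) For \eqref{scare}, $\Phi$ depends on a shift $p>0$, which may be any positive number that is not an eigenvalue of $\A_0$, and
\begin{align*}
\tau\le\frac{(p+\norm{\bar\A_0}_2)^2}{2p}\,\tr\big(-\cL_c^{-1}(\I)\big).
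\end{align*}
\end{proposition}

The proof is in Appendix~\ref{appB}. In case (a), $\tau$ is the squared $H_2$ norm of the optimal closed loop from additive state noise to the state.

The bound is especially simple for \eqref{sdare} when $\Sch(\C)\succeq q\I$ with $q>0$, which for \eqref{dare} means $\Q\succeq q\I$. Then
\begin{align*}
\Xs-\cT(\Xs)=[\I\ \ \K^\T]\,\C\,[\I\ \ \K^\T]^\T\succeq q\I,
\end{align*}
so $\W\preceq\Xs/q$. Also $\R(q\I)\preceq\zero$. Run Alg.~\ref{alg2} with $\X_0=q\I$, $\sigma=q$, and $\delta=q\epsilon$, where $\epsilon\le1$. By Thm.~\ref{thm3}, it returns $\Xs\preceq\X\preceq(1+\epsilon)\Xs$ within
\begin{align*}
\frac{\tr\Xs}{q}\big(2\lceil\log_2(1/\epsilon)\rceil+5\big)
\end{align*}
iterations.

\subsection{Nonlinear matrix equation}
Let $\Phi(\X)=\Q-\sum_{j=0}^k\A_j^\T\X^{-1}\A_j$, so that $k=0$ gives \eqref{nme}, and suppose that there is a solution $\Xs\in\Pn$. Inversion is order reversing and convex on $\Pn$, so $\Phi$ is monotone and concave. Its derivative at $\Xs$ is
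\begin{align*}
\cT(\Y)=\textstyle\sum_j(\Xs^{-1}\A_j)^\T\Y(\Xs^{-1}\A_j).
\end{align*}
The starting point $\X_0=\Q$ used in \cite{DR26} is admissible because $\Q\succeq\Xs$. Moreover $\Xs\preceq\Phi(\Q)\preceq\Q$, so $\zero\preceq\R(\Q)\preceq\Q$ and we may take $\sigma=\norm{\Q}_2$.

If $\Xs$ is stabilizing, which for \eqref{nme} means $\rho(\Xs^{-1}\A)<1$, Thm.~\ref{thm3} gives at most $2\tau(\lceil\log_2(\norm{\Q}_2/\delta)\rceil+2)$ iterations. For every solvable instance, including the critical ones, Cor.~\ref{crit} gives a residual of spectral norm at most $\delta$ within $\tr(\Q)/\delta$ iterations.

\subsection{Comparison of the bounds}
\subsubsection{Strong convexity}
Let $\cG=\R$. The Riemannian Hessian of $f$ at $\Xs$ is the quadratic form $2\norm{\xib-\cT(\xib)}_F^2$. Let $\mu$ be its smallest eigenvalue, which is at least any strong convexity constant of $f$. Taking $\xib=\W$ gives $\mu\norm{\W}_{\Xs}^2\le2n$, so
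\begin{align*}
\tau\le\norm{\Xs}_F\norm{\W}_{\Xs}\le n\norm{\Xs}_2\sqrt{2/\mu}.
\end{align*}
Thus the factor $nL/\mu$ of \cite[Thm.~2]{DR26} is replaced by one that grows only like $n/\sqrt\mu$, with $\mu$ measured at the solution alone.

\subsubsection{Full-matrix iterations}
For $\X\succeq\Xs$, the fixed-point step satisfies $\zero\preceq\Phi(\X)-\Xs\preceq\cT(\X-\Xs)$. Since $\cT(\W)\preceq(1-1/\norm{\W}_2)\W$, that iteration needs $\O(n^3\norm{\W}_2)$ flops per digit of accuracy. Thm.~\ref{thm3} replaces $\norm{\W}_2$ by $\tr(\W)/n$. If $r$ eigenvalues of $\W$ are of order $\omega$ and the rest are bounded, the cost per digit falls from $\O(n^3\omega)$ to $\O(n^3+rn^2\omega)$.

When $\cT$ is far from normal, the asymptotic fixed-point rate $\rho(\cT)$ of \cite{GL23} can be the better guarantee. One obtains both by setting $\X\gets\Phi(\X)$ after every $n$ descent iterations. This preserves \eqref{inv} and does not raise the trace, so the flop bound of Thm.~\ref{thm3} is unchanged. By monotonicity, the iterate after $t$ such replacements lies below the $t$-th fixed-point iterate started at the end of the ascent.

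\subsubsection{An example}
To compare the bounds in closed form, take $\Phi(\X)=\I-\A^2+\A\X\A$ with $\A=\diag(a_i)$ and $a_i=\sqrt{1-i/n}$. Then $\Xs=\I$, $\W=\diag(n/i)$, and $\tau\le n(1+\ln n)$. Also $\rho(\cT)=1-1/n$. The Hessian of $f$ at $\Xs$ has eigenvalues $2(1-a_ia_j)^2$, so even the local condition number is $\kappa=n^2$.

Per digit of accuracy, the bound of \cite[Thm.~2]{DR26} would be $\O(n^5\log n)$ flops. The fixed-point iteration takes $\Theta(n^4)$, and a full-gradient method with the accelerated rate $\sqrt\kappa$ has the bound $\O(n^4)$. Alg.~\ref{alg2} takes $\O(n^3\log n)$.

For single-term equations such as this one, Schur and doubling methods already cost $\O(n^3)$ up to logarithmic factors, and we do not improve on their total cost. Thm.~\ref{thm3} applies equally to multi-term equations. There, exact doubling enlarges the matrices at every step \cite{GL23,HKLL24}. The inner--outer method of \cite{HKLL24} uses a different splitting, and we claim no uniform advantage over it.

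\section{Conclusion}
Replacing the power method by a maintained semidefiniteness test makes rank-one descent deterministic and gap-free, at $\O(n^2)$ flops per iteration, on the whole function class of \cite{DR26}. For monotone concave equations, taking the directions from the residual gives global linear convergence to the stabilizing solution. Each halving of the residual bound takes at most $2\tr\W$ iterations. We have not analyzed rounding errors or run numerical experiments. A floating point implementation would need to control the conditioning of the congruence used in Lemma~\ref{track}.

\appendices

\section{Proof of Lemma~\ref{track}}\label{appA}
\emph{Updating the expression.} Store the value of every intermediate matrix. The first evaluation costs $\O(n^3)$. We show by induction that, after a rank-one change of $\X$, the increment of each intermediate matrix can be computed as $\Y\Z^\T$, with $\O(1)$ columns, in $\O(n^2)$ flops. Primes denote new values.

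Scalings, transposes, and sums are immediate. For a product, use
\begin{align*}
\U'\V'-\U\V=(\U'-\U)\V'+\U(\V'-\V).
\end{align*}
For an inverse with $\U'=\U+\Y\Z^\T$, the Woodbury identity gives
\begin{align*}
(\U')^{-1}-\U^{-1}=-\U^{-1}\Y(\I+\Z^\T\U^{-1}\Y)^{-1}\Z^\T\U^{-1}.
\end{align*}
The small matrix is invertible because its determinant is $\det\U'/\det\U\ne0$. Since there are $\O(1)$ operations, the number of columns stays $\O(1)$.

The increment $\sum_i\y_i\z_i^\T$ of $\M$ is symmetric, so it equals
\begin{align*}
\tfrac14\textstyle\sum_i\big[(\y_i+\z_i)(\y_i+\z_i)^\T-(\y_i-\z_i)(\y_i-\z_i)^\T\big].
\end{align*}
It therefore suffices to handle updates $\M\gets\M\pm\z\z^\T$.

\emph{Updating the test.} Maintain a nonsingular $\V$ such that $\V^\T\M\V=\D$ is diagonal with entries in $\{-1,0,1\}$. Initially, Lagrange's reduction of a quadratic form provides $\V$ in $\O(n^3)$ flops. If $\D$ has no negative entry, then $\M\succeq\zero$. Otherwise, the column of $\V$ belonging to a negative entry is the required $\u$.

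After an update, $\V^\T(\M\pm\z\z^\T)\V=\D\pm\w\w^\T$ with $\w=\V^\T\z$. Split the indices into at most three groups according to the diagonal value of $\D$. Within each group, use a Householder reflection to move that part of $\w$ into one coordinate. These reflections leave $\D$ unchanged, and multiplying $\V$ by them costs $\O(n^2)$.

The transformed $\w$ has at most three nonzero entries. Hence $\D\pm\w\w^\T$ has the required diagonal form except for one block of order at most three. Reducing that block by congruence changes at most three columns of $\V$ and costs $\O(n)$. \hfill$\square$

\section{Proof of Proposition~\ref{ric}}\label{appB}
\emph{A common form.} For \eqref{sdare}, put $\N=\E$ and $\tilde\F=\F_0$. For \eqref{scare}, put
\begin{align*}
\N=\frac{p\E-\F_0}{\sqrt{2p}},\qquad \tilde\F=\frac{p\E+\F_0}{\sqrt{2p}},
\end{align*}
so that $\tilde\F^\T\X\tilde\F-\N^\T\X\N=\E^\T\X\F_0+\F_0^\T\X\E$. With
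\begin{align*}
\M(\X)=\C+\tilde\F^\T\X\tilde\F+\textstyle\sum_{j=1}^k\F_j^\T\X\F_j,
\end{align*}
both equations read
\begin{align}
\Sch\big(\M(\X)-\N^\T\X\N\big)=\zero. \label{common}
\end{align}
The trailing block of the argument is at least $\C_{22}\succ\zero$.

\emph{The map $\Phi$.} The leading $n\times n$ block of $\N$ is nonsingular. Hence so is the square matrix $\U$ obtained by placing $\N$ above $[\zero\ \ \I_m]$.

For $\X\in\Pn$, the form $\M(\X)$ is positive definite on $\ker\N$. Indeed, if $\N\z=\zero$ and $\z^\T\M(\X)\z=0$, then $\tilde\F\z=\zero$ and $\z^\T\C\z=0$. In both cases it follows that $\E\z=\zero$, and then $\C_{22}\succ\zero$ forces $\z=\zero$. Therefore
\begin{align*}
\Phi(\X)=\Sch\big(\U^{-\T}\M(\X)\U^{-1}\big)
\end{align*}
is an expression. In the discrete case $\U=\I$. The variational formula for the Schur complement gives
\begin{align}
\y^\T\Phi(\X)\y=\min\{\z^\T\M(\X)\z:\N\z=\y\}, \label{var}
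\end{align}
with a unique minimizer. The right-hand side is a minimum of affine nondecreasing functions of $\X$. Thus $\Phi$ is monotone and concave.

\emph{The fixed point.} Put $\Z=[\I\ \ \K^\T]^\T$ and $\bar\N=\N\Z$. By \eqref{common}, $\M(\Xs)-\N^\T\Xs\N$ is positive semidefinite and annihilates $\Z$.

We claim that $\bar\N$ is nonsingular. In the discrete case $\bar\N=\I$. In the continuous case $\bar\N=(p\I-\bar\A_0)/\sqrt{2p}$. The maps $\Y\mapsto\bar\A_0^\T\Y+\Y\bar\A_0$ and $\Y\mapsto\sum_{j\ge1}\bar\A_j^\T\Y\bar\A_j$ both generate positive semigroups. By the Lie product formula, so does their sum $\cL_c$. Hence $-\cL_c^{-1}=\int_0^\infty e^{t\cL_c}\,dt$ is positive. Let $\Y=-\cL_c^{-1}(\I)\succeq\zero$. If $\bar\A_0\x=p\x$, then
\begin{align*}
-\x^\T\x=\x^\T\cL_c(\Y)\x\ge2p\,\x^\T\Y\x\ge0,
\end{align*}
so $\x=\zero$. This proves the claim.

At $\X=\Xs$, every feasible $\z$ in \eqref{var} has value at least $\y^\T\Xs\y$, and $\z=\Z\bar\N^{-1}\y$ attains this value. Thus $\Phi(\Xs)=\Xs$, and \ref{mono} holds.

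\emph{Stability.} Differentiating \eqref{var} at its unique minimizer gives
\begin{align*}
\bar\N^\T\cT(\Y)\bar\N=\Z^\T\big(\M(\Y)-\C\big)\Z.
\end{align*}
In the discrete case this says $\cT=\cL_d$, so \ref{conc} holds. In the continuous case it says
\begin{align*}
\bar\N^\T\big(\Y-\cT(\Y)\big)\bar\N=-\cL_c(\Y).
\end{align*}
Hence $\W_0=-\cL_c^{-1}(\bar\N^\T\bar\N)\succeq\zero$ satisfies $\W_0-\cT(\W_0)=\I$. Since $\cT$ is positive, $\W_0\succeq\I$ and
\begin{align*}
\zero\preceq\cT^t(\W_0)\preceq(1-1/\norm{\W_0}_2)^t\,\W_0.
\end{align*}
Every symmetric matrix lies between $-c\W_0$ and $c\W_0$ for some $c$, so $\cT^t\to0$. Thus $\rho(\cT)<1$ and $\W=\W_0$. Positivity of $-\cL_c^{-1}$ yields $\W\preceq\norm{\bar\N}_2^2\,(-\cL_c^{-1}(\I))$, which gives the bound in (b).

\emph{Admissibility.} For $0<\theta\le1$, the inequality $\C\succeq\zero$ gives $\M(\theta\Xs)\succeq\theta\M(\Xs)$. By \eqref{var}, $\Phi(\theta\Xs)\succeq\theta\Xs$. Every $\X_0\in\Pn$ dominates $\theta\Xs$ for small enough $\theta$, and is therefore admissible. \hfill$\square$

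\end{document}
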